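# A Short Proof of the Borkar–Mitter Theorem on Processes that Generate Polygonal Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that the Borkar–Mitter Markov chain on polygonally segmented images is reversible with respect to the prescribed Gibbs distribution, and that it is ergodic whenever the prescribed potential is almost surely finite under the Arak–Surgailis field. An example shows that this finiteness condition, which the original statement omits, cannot be dropped. A variant of the chain is shown to be reversible and ergodic without it.

## 1 Introduction

Arak and Surgailis [1] constructed a consistent family of polygonal random fields and represented them as space-time traces of a particle system. To sample Gibbs modifications of these fields, such as the posterior distributions of Bayesian image analysis, Borkar and Mitter [2] proposed a Metropolis chain on images in a rectangle. A move slides the rectangle by half its length and lets the particle system fill in the new half. Their main result ([2], Theorem 4.2) is that this chain is reversible and ergodic, with the desired invariant law.

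The ergodicity argument of [2] joins two arbitrary images by a suitable pattern of births, deaths and branchings. It then appeals to an explicit formula for conditional distributions, in order to conclude that the transition laws from different images are mutually absolutely continuous. That conclusion does not hold (Remark 4.1), and we show that none of these steps is needed. If nothing is born, turns or branches, the particles stay on finitely many lines, and a slanted line leaves a horizontal strip. So the chain can reach an image of one color, and one accessible point is enough for ergodicity. From [1] we take only consistency, isotropy and the particle representation, on which the construction of the chain already rests. We use no lemma of [2], no formula for conditional distributions, and no additivity of the potential.

Using an empty configuration as the accessible point is a familiar device. The closest precedent is Schreiber [7], who uses the all-black image for his disagreement loop dynamics of two-colored fields. Kiêu et al. [3] do likewise for T-tessellations, and van Lieshout [4] for discrete multicolored fields. Those samplers have moves that delete edges or birth sites, whereas here the sides of the strip do the deleting. Our reversibility argument is that of [2], shortened by working with symmetric measures as in Tierney [9].

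Read literally, the theorem of [2] allows the potential to be infinite on a set of positive probability. Its ergodicity assertion is false in that generality (Example 5.1). We prove reversibility for every potential allowed in [2], and ergodicity for every almost surely finite one. The fields with curved boundaries in Section 5 of [2] are not considered.

Section 2 fixes notation and Section 3 records what we need about the particles. Section 4 contains the proof. Section 5 treats potentials that may be infinite with positive probability.

## 2 Preliminaries

Let $D\subset\mathbb R^2$ be bounded, open and convex, and let $J$ be a finite set of at least two colors. For distinct lines $\ell_1,\dots,\ell_n$ meeting $D$, let $\Omega_D(\ell_1,\dots,\ell_n)$ be the set of maps $D\to J$ whose discontinuity set consists of one segment, called an *edge*, on each $\ell_r$. Values on the edges are fixed by the convention of [2]. The union of these sets is the space $\Omega_D$ of *images*, with the Borel $\sigma$-field of [2]. The constant image of color $j$ is written $\mathbf j$.

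Let $\mu$ be the motion-invariant measure $d\rho\,d\theta$ on lines, where $(\rho,\theta)\in\mathbb R\times[0,\pi)$ are the usual normal coordinates. A measurable potential $H:\Omega_D\to\mathbb R\cup\{\infty\}$ is *admissible* if the measure

$$
A\mapsto\sum_{n\ge0}\frac1{n!}\int\mu(d\ell_1)\cdots\mu(d\ell_n)\sum_{\omega\in A\cap\Omega_D(\ell_1,\dots,\ell_n)}e^{-H(\omega)}
$$

is finite and nonzero. Its normalization is denoted by $P_{D,H}$.

Throughout, $F$ is the Arak–Surgailis potential ([1], Section 5; [2], Section 2). It is built from a symmetric stochastic matrix $[p_{ij}]$ on $J$ with zero diagonal, and from nonnegative weights $b(i,j)$, $c(i;j,k)$, $d(i,j,k,m)$ for corners, T-junctions and crossings. These obey the conditions listed in the Appendix of [2]. We shall not need the formula for $F$.

**Theorem 2.1** ([1], Theorem 5.1). *The laws $P_{D,F}$ are consistent under restriction to smaller domains, and are invariant under translations and rotations.*

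We also use a standard fact about Markov chains (cf. [5]), whose proof is included for completeness.

**Lemma 2.1.** *Let $K$ be a Markov kernel with invariant probability $\pi$, and let $\pi(E)=1$. Suppose there is a probability $\varphi$ such that, whenever $\omega\in E$ and $\varphi(A)>0$, we have $K^n(\omega,A)>0$ for some $n\ge1$. Then $\pi$ is the only invariant probability carried by $E$, and the stationary chain is ergodic.*

**Proof.** If $m$ is a nonzero finite invariant measure carried by $E$, then $m=\sum_{n\ge1}2^{-n}mK^n$, so $\varphi\ll m$. Hence no two such measures are mutually singular.

Let $\pi'$ be an invariant probability carried by $E$, and put $\sigma=\pi-\pi'$. Since $\sigma=\sigma^+K-\sigma^-K$, minimality of the Jordan decomposition gives $\sigma^\pm\le\sigma^\pm K$. The total masses agree, so $\sigma^\pm$ are invariant. They are mutually singular and have equal mass, so both vanish.

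Let $B$ be a shift-invariant event for the stationary chain $\{Z_n\}$, and let $f(\omega)$ be its probability when the chain starts at $\omega$. Then $f(Z_n)=\mathbb P(B\mid Z_0,\dots,Z_n)\to1_B$ in $L^1$, while $\mathbb E|f(Z_n)-1_B|$ does not depend on $n$. So $f(Z_0)=f(Z_1)=1_B$ a.s. The measures $f\pi$ and $(1-f)\pi$ are therefore invariant and mutually singular, and one of them is zero. ∎

## 3 The Particle System in a Strip

Write points of the plane as $(t,y)$ and regard $t$ as time. An edge is then the path of a particle whose velocity is the slope of the edge. The state at time $t$ consists of the positions and velocities of the particles, together with the colors of the intervals into which they cut the section at $t$.

**Theorem 3.1** ([1], Lemma 6.1). *If $D$ is a convex polygon with no vertical side, then $P_{D,F}$ is the law of the image traced by the Arak–Surgailis particle system in $D$, which is a Markov process in $t$.*

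Between two horizontal sides $y=0$ and $y=\beta$, the rules of this system do not depend on $t$. We need four features of them, which are read off from the rules in the Appendix. Births, turns and branchings will be called *spontaneous events*.

1. **(P1)** Apart from spontaneous events, particles move at constant velocity and die on reaching a side. At a collision, each particle either dies or continues along its own line, possibly with new colors.
2. **(P2)** When the velocities are $v_1,\dots,v_n$, spontaneous events have total rate at most $C\bigl(1+\sum_r(1+|v_r|)\bigr)$. The new velocities they create have densities.
3. **(P3)** If the color at the lower side is $i$ and $p_{ij}>0$, then particles with velocity in $[1,2]$ and color $j$ beneath them are born there at a positive rate. A particle of velocity $0$ between colors $i$ and $j$ turns at rate $2p_{ij}b(i,j)$.
4. **(P4)** The matrix $[p_{ij}]$ is irreducible.

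Collisions of three or more particles have probability zero in Theorem 3.1, but can occur from exceptional initial states. For definiteness, let all the colliding particles die if the colors above and below them agree, and otherwise let only the one of greatest velocity continue. This respects (P1).

## 4 The Process of Polygonal Random Fields

By Theorem 2.1 we may take the rectangle to be $T=(0,2h)\times(0,\beta)$. Fix an admissible potential $H$ on $\Omega_T$ with

$$
\{F=\infty\}\subset\{H=\infty\}. \tag{4.1}
$$

Put $\eta=P_{T,F}$ and $\tilde\eta=P_{T,H}$. Then $\tilde\eta=w\eta$, where $w$ is a positive constant times $e^{-(H-F)}$ on $\{F<\infty\}$. On the null set $\{F=\infty\}$, where $H-F$ is undefined, put $w=1$.

Given $\omega\in\Omega_T$, extend it to the half-strip $(0,\infty)\times(0,\beta)$ by running the particle system on from the state that $\omega$ has at time $2h-$. Let $\xi_n$ be the part of the extension in $T+(nh,0)$, translated back to $T$. The window $\xi_n$ depends only on the evolution before time $(n+2)h$, and it determines the state just before that time. So $\{\xi_n\}$ is a homogeneous Markov chain. Denote its kernel by $\nu^+$. Let $\nu^-$ be the corresponding kernel for leftward motion, obtained by conjugating $\nu^+$ with the half-turn of $T$. Put $\nu=\frac12(\nu^++\nu^-)$.

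The chain $\{Z_n\}$ of [2] proposes $\omega'$ from $\nu(\omega,\cdot)$ and accepts it with probability

$$
\alpha(\omega,\omega')=\min\{1,\,w(\omega')/w(\omega)\},
$$

taken to be $1$ if $w(\omega)=0$. After a rejection it stays at $\omega$. Denote its kernel by $K$.

Finally, put $\Omega^*=\Omega_T$ if $p_{ij}b(i,j)>0$ for all $i\ne j$. Otherwise let $\Omega^*$ be the set of images with no horizontal edge. Horizontal lines are $\mu$-null, so in either case $\eta(\Omega^*)=\tilde\eta(\Omega^*)=1$.

**Lemma 4.1.** *The measure $S(d\omega,d\omega')=\eta(d\omega)\nu(\omega,d\omega')$ is symmetric.*

**Proof.** Sample the field on $(0,3h)\times(0,\beta)$. Let $X$ and $X'$ be its windows on $T$ and $T+(h,0)$, both viewed as images on $T$. By Theorem 2.1, each has law $\eta$.

Attach a triangle to each vertical side of the long rectangle, forming a convex hexagon. Consistency and Theorem 3.1 for this hexagon show that $\nu^+$ is the conditional law of $X'$ given $X$. By invariance under a half-turn, $\nu^-$ is the conditional law of $X$ given $X'$. Thus $S$ is the average of the laws of $(X,X')$ and $(X',X)$. ∎

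**Lemma 4.2.** *For every $\omega\in\Omega^*$ and $j\in J$, there is an $n\ge1$ with $(\nu^+)^n(\omega,\{\mathbf j\})>0$.*

**Proof.** Call a time interval *quiet* if it contains no spontaneous event. By (P1), until the next spontaneous event the particles stay on the lines they now occupy, at most one to a line. By (P2) the rate of spontaneous events is bounded meanwhile, say by $\lambda$. So from any state and for any $L$, the next $L$ units of time are quiet with probability at least $e^{-\lambda L}>0$.

Suppose $\omega$ has no horizontal edge. Choose $n\ge2$ so large that none of the lines carrying its edges meets $T+(nh,0)$. If the evolution is quiet up to time $(n+2)h$, then $\xi_n$ has no edge. Thus some constant image is reached with positive probability.

Next start from $\mathbf i$, and let $p_{ik}>0$. By (P2) and (P3), with positive probability the first spontaneous event occurs before time $3h$ and is a birth on the lower side, with velocity in $[1,2]$ and color $k$ beneath. If a long enough quiet interval follows, this particle reaches the upper side before time $3h+\beta$ and leaves the whole section colored $k$. So $\xi_n=\mathbf k$ with positive probability once $nh\ge3h+\beta$. By (P4), every constant image leads in this way to $\mathbf j$.

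It remains to allow horizontal edges when all $p_{ij}b(i,j)$, $i\ne j$, are positive. By (P3), each horizontal particle then turns at a rate bounded away from zero, whatever its colors. By (P1) and (P2), almost surely no new horizontal particle appears. So almost surely $\xi_n$ has no horizontal edge for large $n$, and the previous case applies. ∎

**Theorem 4.1.** *Let $H$ be admissible and satisfy (4.1).*

*(a) The chain $\{Z_n\}$ is reversible with invariant law $P_{T,H}$.*

*(b) If $H<\infty$ holds $P_{T,F}$-a.s., the stationary chain is ergodic.*

*(c) If $H<\infty$ wherever $F<\infty$, then $P_{T,H}$ is the only invariant probability carried by $\Omega^*$.*

**Proof.** When $Z_0$ has law $\tilde\eta$, accepted moves contribute

$$
w(\omega)\,\alpha(\omega,\omega')\,S(d\omega,d\omega')=\min\{w(\omega),w(\omega')\}\,S(d\omega,d\omega') \tag{4.2}
$$

to the law of $(Z_0,Z_1)$. This is symmetric by Lemma 4.1. Rejected moves contribute a measure on the diagonal, which is also symmetric. This proves (a).

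Both marginals of $S$ equal $\eta$. Changing $w$ on an $\eta$-null set therefore alters neither $\tilde\eta$ nor (4.2), and so does not alter the law of the stationary chain. Hence in (b) we may assume that $w>0$ everywhere, as is already the case in (c).

Then $\alpha>0$ everywhere, so $\nu^+(\omega,\cdot)\ll K(\omega,\cdot)$ for all $\omega$. By induction the same holds for the $n$-step kernels. Fix a color $j$. By Lemma 4.2, every $\omega\in\Omega^*$ has $K^n(\omega,\{\mathbf j\})>0$ for some $n$. Lemma 2.1, with $E=\Omega^*$ and $\varphi=\delta_{\mathbf j}$, gives (b) and (c). ∎

The hypothesis of (c) holds for the examples of $H$ in [2]: observations in Gaussian noise, Poisson observations with strictly positive intensities, and the total turn penalty.

**Remark 4.1.** However far the window is moved, the transition laws from different images need not be mutually absolutely continuous. Given the distance, take an image with a single edge whose line also crosses the moved window. With positive probability the evolution is quiet, and that window contains an edge on the same line. Starting from a constant image, this event has probability zero by (P1) and (P2).

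**Remark 4.2.** One cannot always replace $\Omega^*$ by $\Omega_T$ in (c). Take two colors, $b\equiv0$ and $H=F$, which gives the Poisson line model of Switzer [8] with alternating colors. Particles are born only on the sides, never turn, and pass through one another. Exchanging the two colors above the line $y=\beta/2$ commutes with this evolution. It carries $\eta$ to a second invariant law, under which there is always a horizontal edge.

## 5 Extension to Hard Constraints

Condition (4.1) alone does not make $\{Z_n\}$ ergodic, even for a potential that is additive in the sense of [2].

**Example 5.1.** Fix a point $z$ in the open left half of $T$, put $z'=z+(h,0)$, and take colors $i\ne j$ with $p_{ij}>0$. Let $H=F$ on the set $\{\omega(z)=i,\ \omega(z')=j\}$ and $H=\infty$ elsewhere. This set has positive $\eta$-measure, as one sees from the images with a single edge separating $z$ from $z'$. So $H$ is admissible. It is additive, being the sum of $F$ and two terms that each depend on one point.

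From any image in this set, a rightward proposal has $\omega'(z)=j$ and a leftward proposal has $\omega'(z')=i$. Both are rejected, so the stationary chain never moves. The one-edge images of positive slope and those of negative slope are then disjoint invariant sets of positive $\tilde\eta$-measure. The chain is not ergodic.

The remedy is to slide a random number of times before testing for acceptance. Let $\{\hat Z_n\}$ be defined like $\{Z_n\}$, with $\nu$ replaced by

$$
Q=\sum_{n\ge1}2^{-n}\nu^n .
$$

Such geometric averaging is the usual resolvent construction for Markov chains [5], [6].

**Theorem 5.1.** *For every admissible $H$ satisfying (4.1), the chain $\{\hat Z_n\}$ is reversible and ergodic with invariant law $P_{T,H}$. This is its only invariant probability carried by $\Omega^*$.*

**Proof.** By Lemma 4.1, $\nu$ is reversible with respect to $\eta$. So are its powers, and hence so is $Q$. Reversibility of $\{\hat Z_n\}$ follows as in (4.2).

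Fix a color $j$. If $\eta(A)>0$, then reversibility of $Q$ and Lemma 4.2 give

$$
\eta(\{\mathbf j\})\,Q(\mathbf j,A)=\int_AQ(\omega,\{\mathbf j\})\,\eta(d\omega)>0 .
$$

So $\nu$ leads from $\mathbf j$ to $A$. It also leads from each $\omega\in\Omega^*$ to $\mathbf j$, whence $Q(\omega,A)>0$.

If $\tilde\eta(A)>0$, apply this to $A\cap\{w>0\}$. Every proposal in that set is accepted with positive probability, so $\{\hat Z_n\}$ can enter $A$ in one step from each $\omega\in\Omega^*$. Lemma 2.1, with $E=\Omega^*$ and $\varphi=\tilde\eta$, completes the proof. ∎

## Appendix

We list the rules of [1], as recalled in Section 3 of [2], for a strip with horizontal sides. Put $V(du)=(1+u^2)^{-3/2}du$ and $q(v,du)=|u-v|V(du)$. Particles move freely, except for the following changes.

1. *Birth on a side.* If the color at the lower side is $i$, a particle with velocity in $du$, $u>0$, and color $j$ beneath it appears there at rate $p_{ij}q(0,du)$. The upper side behaves symmetrically.
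2. *Interior birth.* In an element $dy$ of color $i$, two particles with velocities in $du$ and $du'$, enclosing color $j$, appear at rate $p_{ij}^2b(i,j)|u-u'|V(du)V(du')\,dy$.
3. *Turn.* A particle of velocity $v$ between colors $i$ and $j$ takes a new velocity in $du$ at rate $p_{ij}b(i,j)q(v,du)$.
4. *Branching.* A particle of velocity $v$ continues and emits a second one with velocity in $du$. The rate is $q(v,du)$ times a bounded factor, which depends on the colors and on the side of emission.
5. *Exit.* A particle that reaches a side dies.
6. *Collision.* Let two particles meet, with color $k$ between them and outer colors $i$ and $j$. If $i=j$, both die or both continue. If $i\ne j$, either exactly one continues, or both continue with a color $m$ between them. For all distinct $i,j,k$, the probabilities of these outcomes satisfy

$$
\bigl(c(i;j,k)+c(j;i,k)\bigr)p_{ij}+\sum_{m\ne i,j}d(i,k,j,m)\,p_{im}p_{jm}=1. \tag{A.1}
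$$

Identity (A.1) is condition (5) in the Appendix of [2].

Rules 5 and 6 give (P1). Since $\int V(du)=\int|u|\,V(du)=2$, we have $q(v,\mathbb R)\le2(1+|v|)$ and $q(0,\mathbb R)=2$. Rules 1–4 then give (P2) and (P3). For (P4), if there are two colors then $p_{12}=p_{21}=1$. If there are more, (A.1) shows that for any $i\ne j$, either $p_{ij}>0$ or $p_{im}p_{mj}>0$ for some $m$.
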